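# A sharp sampling threshold for image inpainting with total variation and column $\ell_{2,1}$-norm regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many pixels are needed by the inpainting model of Li, Pan and Zeng, which combines a concave data-fidelity term, the total variation (TV) and the column $\ell_{2,1}$-norms of two matrix factors. For an $n\times n$ image of bounded variation that is not nearly constant, the answer is of order $n^{2/3}$. That many random pixels give any prescribed accuracy under impulse noise of density below $1/2$. With a small multiple of $n^{2/3}$ pixels, the model fails for every mask and all regularization parameters. Either regularizer alone, and every weighted sum of TV and the nuclear norm, needs order $n$ pixels. For low-rank images, we also show that $N\le n$ pixels give the error $O(n^2\log^5 n/N^3)$, which is minimax optimal up to logarithms at $N=n$.

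## 1 Introduction

Image inpainting seeks an image $M\in[0,1]^{n\times n}$ from possibly corrupted values $b_{ij}$ given on a mask $\Omega\subset[n]\times[n]$. Two priors are commonly used: a small total variation and a low rank. Li, Pan and Zeng [10] combined them in the model

$$
\min_{U,V\in\mathbb R^{n\times n}}\Theta(U,V):=\sum_{(i,j)\in\Omega}\theta\big(|(UV^\top)_{ij}-b_{ij}|\big)+\nu\,\mathrm{TV}(UV^\top)+\lambda\big(\|U\|_{2,1}+\|V\|_{2,1}\big),\tag{1.1}
$$

where $\|\cdot\|_{2,1}$ sums the Euclidean norms of the columns, and the factors have full width as in their experiments. They solved (1.1) by an inexact proximal majorization-minimization (MM) method and concluded from numerical tests that the two regularizers together outperform a low-rank term alone.

Recovery theory has mostly treated the two priors separately. Exact low-rank completion from random entries needs order $n\log n$ samples [4]. For the column $\ell_{2,1}$-norm and related regularizers, Fan et al. [7] proved error bounds from order $n\log^2n$ samples, and Chen, Sun and Zhang [5] bounded the error of certain critical points under restricted strong convexity. Error bounds for TV completion appear in [2]. For combinations of priors, the closest work is that of Oymak et al. [12]. They showed, for Gaussian and related measurements, that combining norms does not improve on the best single norm in order, whereas nonconvex combinations can. Other authors fuse smoothness and low rank into one norm [13, 15]. To our knowledge, the number of pixels needed by the additive model (1.1) has not been studied.

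This leads us to ask whether (1.1) can recover an image from fewer pixels than either of its regularizers, and by how much. We work under the following assumption.

**Assumption 1.**

1. $n\ge4$ is a power of two. The data satisfy $b_{ij}\in[0,1]$ on $\Omega$, and $b_{ij}=M_{ij}$ outside a set $\Omega_0\subset\Omega$ of impulses.
2. $\theta$ is concave and nondecreasing on $\mathbb R_+$, with $\theta(0)=0$ and $0<\theta'(0)<\infty$.
3. $\mathrm{TV}$ is the isotropic or anisotropic total variation, with Neumann or periodic boundary conditions.

The obstacle to recovery is that a minimizer may fit the data by spikes, as is well known in graph-based learning with few labels [3, 11]. The following count explains our answer. One can fit $k$ scattered samples by a rank-one matrix supported on their $k$ rows and $k$ columns. This costs about $k^2$ in TV and $\sqrt k$ in the low-rank term. Fitting $N$ samples in groups of $k$ thus costs $Nk$ and $N/\sqrt k$, while a genuine image costs at least order $n$ and $\sqrt n$. Some $k$ makes both costs smaller precisely when $N\lesssim n^{2/3}$.

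### 1.1 Main contribution

Our results concern the global minimizers of (1.1) and are summarized as follows.

- **(i)** For suitable parameters, $C\varepsilon^{-2}n^{2/3}$ random pixels recover any image of bounded variation with mean error $\varepsilon$, under impulse noise of any density below $1/2$ (Theorem 3.4). No assumption on the rank is made, and almost all rows and columns may be unobserved. The proof rests on a matrix inequality (Lemma 3.1) and the sampling inequality it implies.

- **(ii)** The order $n^{2/3}$ is sharp for every mask and all parameters. Either regularizer alone, and every weighted sum of TV and the nuclear norm, needs order $n$ pixels (Theorem 4.2). The gain therefore requires both terms, and it is lost when the low-rank term is replaced by its usual convex counterpart.

- **(iii)** For low-rank images of bounded variation, the error is $O(n^2\log^5n/N^3)$ when $N\le n$ (Theorem 5.4). For $N\gg n^{4/5}\log^2n$, this is smaller than any estimator can guarantee from either prior alone (Proposition 5.5).

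Section 2 collects notation and preliminary results. Sections 3 and 4 prove the two sides of the threshold. Section 5 treats low-rank images, and Section 6 concludes.

## 2 Notation and preliminaries

For a matrix $X$, we write $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$ for its singular values, and $\|X\|$, $\|X\|_F$, $\|X\|_*$, $\|X\|_1$ for its spectral, Frobenius, nuclear and entrywise $\ell_1$-norms. Let $R(X):=\sum_j\sqrt{\sigma_j(X)}$. For $X,Y\in\mathbb R^{n\times n}$, define

$$
\|X\|_{L^1}:=\frac{\|X\|_1}{n^2},\quad \|X\|_{L^2}:=\frac{\|X\|_F}{n},\quad T(X):=\frac{\mathrm{TV}(X)}{n},\quad S(X):=\frac{R(X)}{\sqrt n},
$$

$$
d(X,Y):=\frac1{n^2}\sum_{i,j}\min\{|X_{ij}-Y_{ij}|,1\}.
$$

The distance $d(X,M)$ bounds the mean absolute error of $X$ after clipping to $[0,1]$. By bounded variation we mean that $T(M)$ is bounded independently of $n$. The letters $c,C$ denote positive constants that may change from line to line and never depend on $n$ or $N$.

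### 2.1 Reduction to one matrix variable

By [7, Theorem 1], the minimum of $\|U\|_{2,1}+\|V\|_{2,1}$ subject to $UV^\top=X$ equals $2R(X)$. Hence the products $UV^\top$ of the minimizers of (1.1) are exactly the minimizers of

$$
\Phi(X):=f(X)+\nu\,\mathrm{TV}(X)+2\lambda R(X),\qquad f(X):=\sum_{(i,j)\in\Omega}\theta(|X_{ij}-b_{ij}|).
$$

We use two classical facts [1]. The function $R$ is subadditive (Rotfel'd), and the eigenvalues $z_j$ of a square matrix $Z$ satisfy $\sum_j|z_j|^{1/2}\le R(Z)$ (Weyl). Also, multiplication by a contraction increases no singular value, and

$$
\mathrm{TV}(X)\le4\|X\|_1,\qquad \|X\|_{L^1}\le\|X\|_{L^2}\le\|X\|_*/n\le S(X)^2.\tag{2.1}
$$

Let $\phi(t):=\theta(\min\{|t|,1\})$. The concavity of $\theta$ gives

$$
\phi(t)\ge\theta(1)\min\{|t|,1\},\qquad |\phi(s)-\phi(t)|\le\theta'(0)\min\{|s-t|,1\}.\tag{2.2}
$$

Put $w_{ij}=1$ on $\Omega\setminus\Omega_0$, $w_{ij}=-1$ on $\Omega_0$, and $w_{ij}=0$ elsewhere. Define $W(H):=\sum_{i,j}w_{ij}\phi(H_{ij})$.

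**Lemma 2.1.** *For any $X\in\mathbb R^{n\times n}$ and $M'\in[0,1]^{n\times n}$,*

$$
f(X)-f(M')\ge W(X-M')-2\theta'(0)\sum_{\Omega}|M_{ij}-M'_{ij}|.
$$

*Proof.* Let $h=X_{ij}-M'_{ij}$, and note that $\theta$ is subadditive. A pixel of $\Omega\setminus\Omega_0$ contributes at least $\theta(|h|)-2\theta(|M_{ij}-M'_{ij}|)$ to the left side. A pixel of $\Omega_0$ contributes at least $-\theta(|h|)$, and also at least $-\theta(1)$ because $|M'_{ij}-b_{ij}|\le1$. It therefore contributes at least $-\phi(h)$. ∎

### 2.2 Dyadic averages and random masks

The letters $K,L$ always denote powers of two not exceeding $n$. The *$K$-grid* divides the image into $K$ horizontal and $K$ vertical strips of equal width, and so into $K^2$ cells. Let $\Pi_K$ be the orthogonal projection of $\mathbb R^n$ that averages over the $K$ intervals. Then $X_K:=\Pi_KX\Pi_K$ averages $X$ over the cells. On an interval, the deviation from the mean is at most the variation. Applying this in both directions within each cell gives

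$$
\|X-X_K\|_{L^1}\le2T(X)/K.\tag{2.3}
$$

Let $\Delta_L$ be the largest number of points of $\Omega$ in a strip of the $L$-grid. For a nominal sample size $N$, set

$$
\beta_K:=\frac1N\sum_{K<L\le n}\Delta_L\,L^{2/3}.
$$

The mask is called *$(N,\rho)$-random* if each pixel belongs to $\Omega$ independently with probability $N/n^2$, and each observed pixel belongs to $\Omega_0$ independently with probability $\rho$. The values of the impulses remain arbitrary and may depend on the mask.

**Lemma 2.2.** *For an $(N,\rho)$-random mask with $N\ge n^{2/3}$, the following hold with probability $1-O(1/n)$ for all $K$.*

1. *$\Delta_K\le C(N/K+\log n)$ and $\beta_K\le C(K^{-1/3}+n^{2/3}\log n/N)$.*
2. *$\beta_K\le C(K^{-1/3}+n^{2/3}/N+n^{-1/12}\log n)$.*

*Proof.* All the grids together have at most $4n$ strips. The Chernoff bound and a union bound give the estimate of $\Delta_K$, and summation gives that of $\beta_K$. Part 2 follows from part 1 if $N>n^{3/4}$.

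Let $N\le n^{3/4}$. For $L\ge n^{7/8}$, the number of samples in a strip has mean at most $n^{-1/8}$, so it reaches $16$ with probability at most $n^{-2}$. With the stated probability, these $L$ contribute at most $Cn^{2/3}/N$ to $\beta_K$. By part 1, the others contribute at most $C(K^{-1/3}+n^{7/12}\log n/N)$. ∎

## 3 Recovery from order $n^{2/3}$ pixels

### 3.1 A sampling inequality

The following lemma shows that the grouped spikes of Section 1 are extremal. With $\mu$ the identity matrix, equality holds whenever $A$ is block diagonal with all-ones blocks of equal size.

**Lemma 3.1.** *Let $\mu$ be a nonnegative matrix whose row and column sums are at most $\Delta$. Then every matrix $A$ of the same size satisfies*

$$
\sum_{i,j}\mu_{ij}|A_{ij}|^{2/3}\le\Delta\,\|A\|_1^{1/3}R(A)^{2/3}.
$$

*Proof.* We may delete the zero rows and columns of $A$. Let $p_i:=\sum_j|A_{ij}|$ and $q_j:=\sum_i|A_{ij}|$, and let $D_p,D_q$ be the corresponding diagonal matrices. Define

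$$
\widetilde A:=D_p^{-1/2}AD_q^{-1/2},\qquad Y:=D_p^{-1/4}AD_q^{-1/4}.
$$

For unit vectors $x,y$, we have $|x^\top\widetilde Ay|\le\frac12\sum_{i,j}|A_{ij}|(x_i^2/p_i+y_j^2/q_j)=1$, so $\|\widetilde A\|\le1$. The matrix $YY^\top$ is similar to $\widetilde AA^\top$. Weyl's inequality then gives

$$
\|Y\|_*\le R(\widetilde AA^\top)\le R(A).
$$

The matrix with entries $\mu_{ij}\,\mathrm{sign}(Y_{ij})$ has spectral norm at most $\Delta$. Hence $\sum\mu_{ij}|Y_{ij}|\le\Delta R(A)$. In addition,

$$
\sum\mu_{ij}\sqrt{p_iq_j}\le\tfrac12\sum\mu_{ij}(p_i+q_j)\le\Delta\|A\|_1.
$$

Since $|A_{ij}|^{2/3}=|Y_{ij}|^{2/3}(\sqrt{p_iq_j})^{1/3}$, Hölder's inequality completes the proof. ∎

We apply this lemma at each level of the Haar expansion, whose use for functions of bounded variation is standard [6].

**Proposition 3.2.** *For every mask, every $X\in\mathbb R^{n\times n}$ and every $K$,*

$$
\frac1N\sum_\Omega|(X-X_K)_{ij}|^{2/3}\le3\beta_K\,T(X)^{1/3}S(X)^{2/3}.
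$$

*Proof.* Fix $L$ with $K<L\le n$. The matrix $X_L-X_{L/2}=(X-X_{L/2})_L$ is constant on the cells of the $L$-grid. Let $A\in\mathbb R^{L\times L}$ collect its values. Averaging does not increase the $L^1$-norm, so (2.3) gives $\|A\|_1\le4L\,T(X)$. Moreover,

$$
R(A)=\sqrt{L/n}\;R(X_L-X_{L/2})\le2\sqrt L\,S(X).
$$

Let $\mu$ count the samples in each cell. Lemma 3.1 yields

$$
\sum_\Omega|(X_L-X_{L/2})_{ij}|^{2/3}\le3\Delta_LL^{2/3}T(X)^{1/3}S(X)^{2/3}.
$$

The result follows by summing over $L$, because $X_n=X$ and $t\mapsto|t|^{2/3}$ is subadditive. ∎

### 3.2 Error bounds

We first give a deterministic estimate.

**Proposition 3.3.** *Suppose that $\sum w_{ij}\ge c_0N/K^2$ on every cell of the $K$-grid, where $c_0\in(0,1]$. There is a constant $C_\theta$, depending only on $\theta$, with the following property. Let*

$$
\nu=\frac{\tau N}{n},\qquad\lambda=\frac{\tau N}{2\sqrt n}\tag{3.1}
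$$

*with $\tau\ge C_\theta(\beta_K+1/K)$. Then, for every $M'\in[0,1]^{n\times n}$ and every $X$ with $\Phi(X)\le\Phi(M')$,*

$$
c_0\theta(1)\,d(X,M')\le2\tau\big(T(M')+S(M')\big)+\frac{2\theta'(0)}N\sum_\Omega|M_{ij}-M'_{ij}|.
$$

*Proof.* Write $H:=X-M'$ and $J:=T+S$. Since $\min\{t,1\}\le t^{2/3}$ for $t\ge0$, inequality (2.2) and Proposition 3.2 give

$$
W(H)\ge W(H_K)-3\theta'(0)N\beta_KJ(H).
$$

As $H_K$ is constant on cells, the hypothesis and (2.2)–(2.3) imply

$$
W(H_K)\ge c_0\theta(1)N\,d(H_K,0)\ge c_0\theta(1)N\big(d(X,M')-2J(H)/K\big).
$$

Take $C_\theta=3\theta'(0)$. From $\theta(1)\le\theta'(0)$ and the subadditivity of $J$, we obtain

$$
W(H)/N\ge c_0\theta(1)\,d(X,M')-\tau\big(J(X)+J(M')\big).
$$

On the other hand, $\Phi=f+\tau NJ$, so $f(X)-f(M')\le\tau N(J(M')-J(X))$. Combining these two inequalities with Lemma 2.1 proves the claim. ∎

We can now establish the positive side of the threshold.

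**Theorem 3.4.** *Fix $\rho\in[0,1/2)$ and $\delta,\varepsilon\in(0,1)$. There are constants $c,C$, depending only on $\theta,\rho,\delta$, with the following property. Let $T(M)\le1/\delta$, let the mask be $(N,\rho)$-random with*

$$
N\ge C\varepsilon^{-2}n^{2/3},
$$

*and choose the parameters by (3.1) with $\tau=c\varepsilon^2$. Then, with probability tending to one as $n\to\infty$, every minimizer of (1.1) satisfies $d(UV^\top,M)\le\varepsilon$.*

*Proof.* Choose $K$, independently of $n$, so that $K^{-1/3}$ is a sufficiently small multiple of $\tau$. If $C$ is large enough in terms of $c$, Lemma 2.2 gives $\tau\ge C_\theta(\beta_K+1/K)$ with probability tending to one.

On each of the $K^2$ cells, $\sum w_{ij}$ has mean $(1-2\rho)N/K^2$ and variance at most $N/K^2$. By Chebyshev's inequality, the cell condition of Proposition 3.3 holds with $c_0=(1-2\rho)/2$, again with probability tending to one.

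Take $M'=M_L$ with $\tau^{-1/2}\le L<2\tau^{-1/2}$. This matrix has entries in $[0,1]$, is constant on cells, and has rank at most $L$. Hence $T(M')\le2L$ and $S(M')\le L$. By (2.3), the random variable $N^{-1}\sum_\Omega|M_{ij}-M'_{ij}|$ has mean at most $2/(\delta L)$, and its variance is at most $1/N$. It is thus at most $3/(\delta L)$ with probability tending to one.

Proposition 3.3 and (2.3) now give $d(UV^\top,M)\le C'(\tau L+1/L)\le3C'\sqrt\tau$, where $C'$ depends only on $\theta,\rho,\delta$. It remains to take $c$ small. ∎

**Remark 3.5.** **(a)** Randomness is not essential. If $N\le n$ is a power of two, the $N$-point Hammersley set has one point in every dyadic rectangle of area $n^2/N$. Hence $\Delta_L=\max\{N/L,1\}$ and $\beta_K\le C(K^{-1/3}+n^{2/3}/N)$. Proposition 3.3 with $M'=M$ then applies to all images at once. It allows adversarial impulses on any fixed fraction below $1/2$ of the samples in each cell.

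**(b)** Proposition 3.3 uses only $\Phi(X)\le\Phi(M')$. The MM method of [10] decreases $\Theta$, and $\Phi(UV^\top)\le\Theta(U,V)$. Once an iterate reaches the level $\Phi(M')$, the bound therefore holds for all later iterates. We do not prove that this level is reached.

## 4 Lower bounds for arbitrary masks

In this section $N=|\Omega|\ge1$. We show by a standard hashing device that grouped spikes can be built on any mask.

**Lemma 4.1.** *For every mask and all data in $[0,1]$, there is a matrix $Y$ with $Y=b$ on $\Omega$ and*

$$
\|Y\|_1\le CN^{3/2},\qquad R(Y)\le CN^{3/4},
$$

*where $C$ is an absolute constant.*

*Proof.* Let $q:=\lceil2\sqrt N\rceil$. By Hölder's inequality, a matrix $Z$ of rank at most $q$ with entries in $[0,1]$ satisfies

$$
R(Z)\le q^{3/4}\|Z\|_F^{1/2}\le q^{3/4}\|Z\|_1^{1/4}.\tag{4.1}
$$

Fewer than $\sqrt N$ rows contain more than $\sqrt N$ samples. Let $Y^0$ equal $b$ at the samples in these rows, and zero elsewhere. Then $\|Y^0\|_1\le N$, and (4.1) applies to $Y^0$.

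Let $\Omega^1$ be the set of remaining samples. Given a nonempty $\Omega^t\subset\Omega^1$, assign one of $q$ colors, independently and uniformly, to each column that meets $\Omega$. Call $(i,j)\in\Omega^t$ *good* if both of the following hold:

- no other sample of $\Omega$ in row $i$ lies in a column with the color of $j$;
- at most $8\sqrt N$ columns have the color of $j$.

The first condition fails with probability at most $\sqrt N/q\le1/2$. The expected number of columns with the color of $j$ is at most $1+N/q\le2\sqrt N$, so the second fails with probability at most $1/4$. We may thus fix a coloring for which at least a quarter of $\Omega^t$ is good.

For each good $(i,j)$, set $Y^t_{ij'}=b_{ij}$ for all columns $j'$ with the color of $j$. Set all other entries of $Y^t$ to zero. By the first condition, $Y^t$ is well defined, equals $b$ at the good samples, and vanishes at all other samples of $\Omega$. Its columns of the same color coincide, so its rank is at most $q$. By the second condition, $\|Y^t\|_1\le8\sqrt N|\Omega^t|$.

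Remove the good samples to obtain $\Omega^{t+1}$, and repeat. Since $|\Omega^t|\le(3/4)^{t-1}N$, the process terminates, and $Y:=\sum_{t\ge0}Y^t$ equals $b$ on $\Omega$. Summing the geometric bounds on $\|Y^t\|_1$, and those on $R(Y^t)$ given by (4.1), completes the proof. ∎

Let $\delta_M$ be the $d$-distance from $M$ to the set of constant images.

**Theorem 4.2.** *There is an absolute constant $c>0$ such that the following hold for every mask, all data in $[0,1]$, and all $\nu,\lambda\ge0$ that are not both zero.*

1. *If $N\le c(\delta_Mn)^{2/3}$, then every minimizer of (1.1) satisfies $d(UV^\top,M)\ge\delta_M/2$.*
2. *If $N\le c\,\delta_Mn$ and $\nu\lambda=0$, then the same conclusion holds.*
3. *If $N\le c\,\delta_Mn$, then every minimizer $X$ of $f(X)+\nu\,\mathrm{TV}(X)+\lambda\|X\|_*$ satisfies $d(X,M)\ge\delta_M/2$.*

*Proof.* Suppose that $d(X,M)<\delta_M/2$. Then the $L^1$-distance from $X$ to every constant image exceeds $\delta_M/2$. Applying (2.3) with $K=1$, and then (2.1), gives

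$$
\mathrm{TV}(X)>\delta_Mn/4,\qquad\|X\|_*>\delta_Mn/2,\qquad R(X)>\sqrt{\delta_Mn/2}.\tag{4.2}
$$

**1.** The matrix $Y$ of Lemma 4.1 has $f(Y)=0$, so $\Phi(Y)\le C(\nu N^{3/2}+\lambda N^{3/4})$. For small $c$, (4.2) implies $\Phi(Y)<\Phi(X)$. Hence $X$ is not a minimizer.

**3.** Let $Y$ equal $b$ on $\Omega$ and zero elsewhere. Then $f(Y)=0$, $\mathrm{TV}(Y)\le4N$ and $\|Y\|_*\le N$. The conclusion follows from (4.2) in the same way.

**2.** The case $\lambda=0$ is contained in part 3. Let $\nu=0$. Replacing a nonzero row by zero increases no singular value and decreases the Frobenius norm, so it strictly decreases $R$. A minimizer $X$ therefore vanishes on every row without samples. It follows that $d(X,M)\ge d(0,M)-N/n\ge\delta_M/2$. ∎

**Remark 4.3.** Theorems 3.4 and 4.2 identify $n^{2/3}$ as the threshold of the model. It is not an information-theoretic threshold, since local medians attain a fixed accuracy from a bounded number of samples. The next section shows that the model also attains an accuracy that neither prior can supply alone.

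## 5 Application to low-rank images

We now impose the following condition, with a fixed $\delta\in(0,1)$.

**Assumption 2.** $M$ has rank $r\ge1$, with $\sigma_r(M)\ge\delta n$ and $T(M)\le1/\delta$.

Let $M=P\Sigma Q^\top$ be a compact singular value decomposition. Since $\|M\|_F\le n$, we have $S(M)\le r\le\delta^{-2}$. The identities $P=MQ\Sigma^{-1}$ and $Q=M^\top P\Sigma^{-1}$ show that the rows of $P$ and $Q$ have norm at most $1/(\delta\sqrt n)$. Hence $M=F^\circ G^{\circ\top}$, where $F^\circ:=MQ/\sqrt n$ and $G^\circ:=\sqrt nQ$ have rows of norm at most $1/\delta$.

For $F\in\mathbb R^{n\times r}$ with rows $F_i$, write $F_K:=\Pi_KF$ and

$$
|F|_1:=\frac1n\sum_i|F_i|,\qquad|F|_2^2:=\frac1n\sum_i|F_i|^2,\qquad\mathrm{var}(F):=\sum_i|F_{i+1}-F_i|,
$$

with the same boundary convention as for TV. Throughout this section,

$$
n^{2/3}\log^{5/3}n\le N\le n,\qquad\kappa:=\frac{n^2\log^5n}{N^3}\in[1/n,1].\tag{5.1}
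$$

For a matrix $X$, put $H:=X-M$, $\Gamma:=P^\top XQ$, $S_r(X):=\sum_{j>r}\sqrt{\sigma_j(X)/n}$, and

$$
\mathcal E(X):=\kappa+\kappa T(X)+d(X,M)+\max\{S(X)-S(M),0\}.
$$

### 5.1 Growth and decomposition

Fix $S_0>0$. The constants in this subsection depend only on $\delta$ and $S_0$.

**Lemma 5.1.** *If $S(X)\le S_0$, then*

$$
S(X)-S(M)\ge c\big(S_r(X)+\|H\|_{L^2}^2+\|H\|_{L^1}\big)-C\,d(X,M).
$$

*Proof.* Let $s_j:=\sigma_j(X)/n$ and $t_j:=\sigma_j(\Gamma)/n$, with $t_j=0$ for $j>r$. Then $t_j\le s_j\le S_0^2$. The quantity $S(X)-\sum_j\sqrt{t_j}$ is therefore at least $S_r(X)$. It is also at least

$$
\frac1{4S_0^3}\sum_j(s_j^2-t_j^2)=\frac1{4S_0^3}\|X-P\Gamma Q^\top\|_{L^2}^2.
$$

The row bounds on $P$ and $Q$ give $\|\Gamma-\Sigma\|_F/n\le\delta^{-2}\|H\|_{L^1}$. Since $\sigma_r(M)\ge\delta n$, this implies $\sum_j\sqrt{t_j}\ge S(M)-C\|H\|_{L^1}$. As $\|H\|_{L^1}\le C$ by (2.1), it also implies

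$$
\|H\|_{L^2}^2=\|X-P\Gamma Q^\top\|_{L^2}^2+\|\Gamma-\Sigma\|_F^2/n^2\le\|X-P\Gamma Q^\top\|_{L^2}^2+C\|H\|_{L^1}.
$$

Together, these estimates yield $S(X)-S(M)\ge c(S_r(X)+\|H\|_{L^2}^2)-C\|H\|_{L^1}$.

Finally, $|h|\le t\min\{|h|,1\}+h^2/t$ for all $t\ge1$. Thus $\|H\|_{L^1}\le t\,d(X,M)+\|H\|_{L^2}^2/t$, and a large constant $t$ gives the result. ∎

**Lemma 5.2.** *If $S(X)\le S_0$, then $X=FG^\top+Z$ with $F,G\in\mathbb R^{n\times r}$ such that $A:=F-F^\circ$ and $B:=G-G^\circ$ satisfy*

$$
|A|_1+|B|_1+|A|_2^2+|B|_2^2+S(Z)\le C\mathcal E(X),
$$

$$
\mathrm{var}(F)+\mathrm{var}(G)+T(Z)\le CT(X).
$$

*For $X=M$, one may take $F=F^\circ$ and $G=G^\circ$.*

*Proof.* By Lemma 5.1, we have $S_r(X)+\|H\|_{L^2}^2+\|H\|_{L^1}\le C\mathcal E(X)$. If $\|H\|_{L^2}>\delta/4$, then $\mathcal E(X)\ge c$, and we take $F=G=0$ and $Z=X$.

Otherwise $\|H\|\le\delta n/4$, so $\sigma_r(\Gamma)\ge3\delta n/4$. Set

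$$
F:=XQ/\sqrt n,\qquad G^\top:=\sqrt n\,\Gamma^{-1}P^\top X.
$$

Then $A=HQ/\sqrt n$ and $B^\top=\sqrt n\,\Gamma^{-1}P^\top H(I-QQ^\top)$. The row bounds on $P$ and $Q$ show that the entries of $QQ^\top$ are $O(1/n)$ and that

$$
|A|_1+|B|_1\le C\|H\|_{L^1},\qquad|A|_2+|B|_2\le C\|H\|_{L^2},\qquad\mathrm{var}(F)+\mathrm{var}(G)\le CT(X).
$$

Since $T(FG^\top)\le\mathrm{var}(F)|G|_1+|F|_1\mathrm{var}(G)$, we also get $T(Z)\le CT(X)$.

It remains to bound $S(Z)$. In orthonormal bases extending $P$ and $Q$, the matrix $X$ has blocks $\Gamma,X_{12},X_{21},X_{22}$, the last three being blocks of $H$. The only nonzero block of $Z$ is the Schur complement $Z'=X_{22}-X_{21}\Gamma^{-1}X_{12}$, and $\|Z'\|\le\delta n/3\le\sigma_r(\Gamma)$. Block elimination transforms $X$ into $\mathrm{diag}(\Gamma,Z')$ by two matrices of norm at most $4/3$. Hence $\sigma_j(Z)\le2\sigma_{r+j}(X)$, and so $S(Z)\le2S_r(X)$. ∎

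### 5.2 Convergence rate

**Proposition 5.3.** *Let the mask be $(N,\rho)$-random with $\rho<1/2$, and let $c_1:=(1-2\rho)\theta(1)$. With probability tending to one, every $X$ with $\kappa T(X)+S(X)\le S_0$ satisfies*

$$
W(H)/N\ge c_1\,d(X,M)-C\mathcal E(X)\log^{-1/4}n,
$$

*where $C$ depends only on $\theta,\delta,S_0$.*

*Proof.* Write $\mathcal E=\mathcal E(X)$ and use the decomposition of Lemma 5.2. Note that $\kappa\le\mathcal E\le C$ and $T(X)+T(M)\le C\mathcal E/\kappa$.

Let $K$ be the least power of two with $K\ge\kappa^{-1}\log n$. By (5.1), $K\le2N/\log^4n$. On the event of Lemma 2.2, we therefore have

$$
\Delta_K\le CN/K,\qquad\beta_K\le C(\kappa/\log n)^{1/3}.\tag{5.2}
$$

**Fine scales.** Proposition 3.2 and (5.2) give

$$
\frac1N\sum_\Omega\min\{|(Z-Z_K)_{ij}|,1\}\le C\mathcal E\log^{-1/3}n.
$$

Next, $(FG^\top)_K=F_KG_K^\top$. For $t:=\sqrt{\log n}$, the quantity $\min\{|(FG^\top-F_KG_K^\top)_{ij}|,1\}$ is at most

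$$
(t+1)\big(|(F-F_K)_i|+|(G-G_K)_j|\big)+\mathbf 1\{|(F_K)_i|>t\}+\mathbf 1\{|(G_K)_j|>t\}.
$$

Within a strip, $|(F-F_K)_i|$ is at most the variation of $F$ on that strip. Hence $\sum_\Omega|(F-F_K)_i|\le\Delta_K\mathrm{var}(F)$. Once $t\ge2/\delta$, at most $2K|A|_1/t$ strips have $|(F_K)_i|>t$. The same bounds hold for $G$.

By (5.2), the sum of the last display over $\Omega$ is at most

$$
CN\big(t\mathcal E/(\kappa K)+\mathcal E/t\big)\le CN\mathcal E\log^{-1/2}n.
$$

This argument also applies to $M=F^\circ G^{\circ\top}$. Together with (2.2), these estimates yield

$$
|W(H)-W(H_K)|\le CN\mathcal E\log^{-1/3}n.\tag{5.3}
$$

**Coarse scales.** For $s>0$, let $\mathcal H_s$ be the set of matrices

$$
\big(A'G^{\circ\top}+F^\circ B'^\top+Y\big)_K\quad\text{with}\quad|A'|_1\le s,\quad|B'|_1\le s,\quad\|Y\|_*\le sn.
$$

We have $H=AG^{\circ\top}+F^\circ B^\top+(AB^\top+Z)$, and

$$
\|AB^\top+Z\|_*/n\le|A|_2|B|_2+S(Z)^2\le C\mathcal E.
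$$

Thus $H_K\in\mathcal H_{C\mathcal E}$.

Define $\overline W(H'):=(1-2\rho)Nn^{-2}\sum_{i,j}\phi(H'_{ij})$, the mean of $W(H')$ for a fixed $H'$. Let $\xi_{ij}$ be $w_{ij}$ multiplied by an independent random sign. Symmetrization and the contraction principle [9, Theorem 4.12] give

$$
\mathbb E\sup_{\mathcal H_s}|W-\overline W|\le4\theta'(0)\,\mathbb E\sup_{H'\in\mathcal H_s}|\langle\xi,H'\rangle|.
$$

Let $\Xi\in\mathbb R^{K\times K}$ collect the sums of $\xi$ over the cells. The supremum on the right is at most $Ks$ times

$$
\max_I\Big|\sum_{i\in I,\,j}\xi_{ij}(G^\circ_K)_j\Big|+\max_I\Big|\sum_{j\in I,\,i}\xi_{ij}(F^\circ_K)_i\Big|+\|\Xi\|,
$$

where $I$ runs over the $K$ intervals. Each sum here, including $\Xi$, has independent, centered, bounded terms and variance parameter $O(N/K)$. By the scalar and matrix Bernstein inequalities [14], the expectation of this expression is at most $C(\sqrt{N\log n/K}+\log n)$. Since $K\le2N/\log^4n$, it follows that

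$$
\mathbb E\sup_{\mathcal H_s}|W-\overline W|\le CsN\log^{-3/2}n.
$$

Apply Markov's inequality to the $O(\log n)$ dyadic values of $s$ between $\kappa$ and a large constant. With probability $1-O(\log^{-1/4}n)$, the supremum is at most $sN\log^{-1/4}n$ for all of them. On this event, (2.2) and (2.3) give

$$
W(H_K)/N\ge c_1\big(d(X,M)-2T(H)/K\big)-C\mathcal E\log^{-1/4}n.
$$

As $T(H)/K\le C\mathcal E/\log n$, combining this with (5.3) completes the proof. ∎

**Theorem 5.4.** *Suppose that Assumption 2 and (5.1) hold, and that the mask is $(N,\rho)$-random with $\rho<1/2$. There are constants $\tau,C>0$, depending only on $\theta,\rho,\delta$, with the following property. For*

$$
\nu=\frac{\tau\kappa N}{n},\qquad\lambda=\frac{\tau N}{2\sqrt n},
$$

*with probability tending to one, every minimizer of (1.1) satisfies*

$$
\|UV^\top-M\|_{L^1}\le C\,\frac{n^2\log^5n}{N^3}.
$$

*Proof.* Lemma 5.1 with $S_0=\delta^{-2}$ provides a constant $C_1$, depending only on $\delta$, such that for every $X$,

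$$
S(X)-S(M)\ge\max\{S(X)-S(M),0\}-C_1d(X,M).\tag{5.4}
$$

Indeed, only the case $S(X)\le S(M)$ needs proof. Take $\tau:=c_1/(1+C_1)$.

Let $X=UV^\top$ come from a minimizer. From $\Phi(X)\le\Phi(M)$ and Lemma 2.1,

$$
W(H)/N+\tau\kappa\big(T(X)-T(M)\big)+\tau\big(S(X)-S(M)\big)\le0.\tag{5.5}
$$

On the event of Lemma 2.2, $W(H)\ge-\theta(1)\Delta_1\ge-CN$. Hence $\kappa T(X)+S(X)\le S_0$ for a constant $S_0$ depending only on $\theta,\rho,\delta$.

Substituting Proposition 5.3 and (5.4) into (5.5), and using $c_1-\tau C_1=\tau$, we obtain

$$
\big(\tau-C\log^{-1/4}n\big)\,\mathcal E(X)\le\tau\kappa\,(1+T(M)).
$$

Thus $\mathcal E(X)\le C\kappa$ for large $n$. Lemma 5.1 then gives $\|H\|_{L^1}\le C\kappa$. ∎

The following routine lower bounds show what can be achieved from each prior.

**Proposition 5.5.** *Let the mask be $(N,0)$-random with $1\le N\le n$, and let $\widehat M$ be any estimator. Over images in $[1/2,1]^{n\times n}$, the worst case of $\mathbb E\|\widehat M-M\|_{L^1}$ is at least*

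1. *$1/16$ among images of rank one;*
2. *$1/(32\sqrt N)$ among images with $T(M)\le1$;*
3. *$1/(32N)$ among images with both properties.*

*Proof.* Partition the image into pieces of at most $n^2/N$ pixels. On each piece, let $M$ equal $1/2$ or $(1+a)/2$, independently and with equal probability. A piece is unobserved with probability at least $(1-N/n^2)^{n^2/N}\ge1/4$. In that case, the expected error at each of its pixels is at least $a/4$. The average risk is therefore at least $a/16$.

For part 1, use the rows with $a=1$. For part 2, use the cells of the $L$-grid with $\sqrt N\le L<2\sqrt N$ and $a=1/L$. For part 3, use its horizontal strips with $N\le L<2N$ and $a=1/L$. ∎

The images in part 3 satisfy Assumption 2 with $\delta=1/2$. Hence Theorem 5.4 is optimal at $N=n$ up to the factor $\log^5n$. Its bound is of smaller order than those in parts 1 and 2 whenever $N\gg n^{4/5}\log^2n$.

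## 6 Conclusion

We showed that model (1.1) needs order $n^{2/3}$ pixels to recover an $n\times n$ image of bounded variation, while either regularizer alone, or any weighted sum of TV and the nuclear norm, needs order $n$. For low-rank images, the model is nearly minimax optimal with one sample per row on average, even under impulse noise. These results give a quantitative form to the advantage of hybrid regularization reported in [10].

Our positive results use a ratio $\lambda/\nu$ that grows with $n$, whereas the experiments in [10] use comparable parameters and dense masks. It remains open whether the MM method reaches the required objective level from a simple starting point, and whether the rate of Theorem 5.4 is sharp for the model when $N\ll n$.
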